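# Deep Valleys of the Epanechnikov Density Estimate: Exponentially Many Clusters and PSPACE-Hardness at Every Peak-Valley Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nonparametric cluster analysis accepts two modes of a kernel density estimate as different clusters when a deep enough valley separates them. We show that for the Epanechnikov kernel, in the worst case and in dimension proportional to the number $n$ of data points, no fixed requirement on the depth makes this decomposition small or tractable. For every fixed $T>1$ there can be $2^{\Omega(n)}$ modes of nearly maximal density, with the density falling by a factor $T$ on every path between two of them. There are never more than $2^n$ modes. For all fixed $1<T'<T$ it is PSPACE-hard to distinguish a peak-valley ratio of at most $T'$ from one of at least $T$. It is also NP-hard to approximate the maximum of the estimate within any constant factor. In contrast, polynomially many straight line tests determine connectivity above a given level, up to a fixed factor $1+\varepsilon$ in the window radius.

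**Keywords:** Cluster validation; Epanechnikov kernel; Hardness of approximation; Mean shift procedure; Mode seeking; Nonparametric cluster analysis

## 1. INTRODUCTION

The mean shift procedure [1,2] finds *modes* of a kernel density estimate. Many modes are insignificant, so a clustering algorithm must also examine the *valleys* between them. Comaniciu and Meer [3] use the Epanechnikov kernel, and keep two cluster centres apart when the lower peak exceeds the minimum density on the segment joining them by a prescribed factor, 1.2 in their experiments. The segment stands in for the best of all paths. The ratio along the best path is the quantity recorded by the cluster tree [4], and used in persistence based clustering [5].

It is natural to expect that a demanding threshold leaves few clusters, and that a very deep valley is easy to tell from a very shallow one. This paper shows that in high dimension both expectations fail, for every threshold.

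Earlier work has mostly concerned the modes alone. A modified Epanechnikov mean shift reaches a mode in finitely many steps [6]. A sum of equal isotropic Gaussians can have superlinearly many modes [7], and further bounds for Gaussian mixtures are given in [8,9]. These counts impose no depth on the valleys. For the Gaussian and several other kernels, the highest mode can be approximated within $1+\varepsilon$ in quasi-polynomial time [10,11]. For the discontinuous uniform kernel the problem is NP-hard, even within some constant factor [11,12]. Hardness of exact valley problems has been studied for densities given by arbitrary polynomials [13]. We know of no earlier inapproximability result for the valleys of a kernel estimate.

Our results come from one construction, which turns a Boolean formula into a data set of linear size. The estimate is nearly maximal along chains of satisfying assignments, and it is an arbitrarily small fraction of the maximum away from the nearly satisfying ones. The difficulty is to make this fraction small. A window can ignore the formula and move towards a small group of points which share a coordinate. We remove this option by spreading the coordinates over many scales, and by using an expander graph to even out the weight given to the variables.

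Several ingredients are borrowed. The hardness of the Boolean problems is due to [14–18]. The encoding by blocks is that of Alon et al. [19], and the peeling argument resembles expander decoding [20]. Vectors spread over many scales are a standard way of separating eigenvalues from their counterparts for sets [21]. Gaussian limits have been used in other geometric hardness proofs, e.g. [22].

In section 2 the valleys are defined and the results are stated. Two lemmas are given in section 3. The data set is constructed in section 4 and analysed in section 5, and the main results are deduced in section 6. The polynomial algorithm is presented in section 7.

## 2. MODES AND VALLEYS OF THE DENSITY ESTIMATE

Let $X_1,\ldots,X_n\in R^d$. Up to a constant factor, the Epanechnikov estimate with window radius $h$ is

$$F(Y)=F_h(Y)=\sum_{i=1}^n\left(h^2-\|Y-X_i\|^2\right)_+ \qquad (1)$$

where $t_+=\max(t,0)$. A *mode* is a local maximum at which $F>0$. For a nonempty set $S$ of data points with mean $\bar X_S$, put

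$$P_S(Y)=\sum_{i\in S}\left(h^2-\|Y-X_i\|^2\right)=P_S(\bar X_S)-|S|\,\|Y-\bar X_S\|^2 \qquad (2)$$

Then $F\ge P_S$, with equality at $Y$ when $S$ is the *window* of $Y$, i.e. the set of points at distance less than $h$. Every mode is therefore the mean of its window, and there are fewer than $2^n$ modes. Also, for $t>0$ the set $\{F>t\}$ is the union of the open balls $B_S=\{P_S>t\}$. A related representation for the Gaussian kernel appears in [23].

The *peak-valley ratio* of two modes is

$$R(Y,Y')=\frac{\min\{F(Y),F(Y')\}}{\sup_\Gamma\,\min_\Gamma F}\in[1,\infty] \qquad (3)$$

where $\Gamma$ ranges over the continuous paths from $Y$ to $Y'$. The ratio measured along the straight segment is at least $R$.

Many modes need not give many clusters. For $n$ orthonormal points and $h=1$, all $2^n-1$ subset means are modes of height 1. However, in passing from a subset of size $k$ to a superset of size $k+1$, the density falls by at most $(\sqrt{k+1}-\sqrt k)^2$. At the threshold 1.2, at most $n+1$ clusters remain. The first theorem shows that such a reduction does not occur in general.

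**Theorem 1.** For every $T>1$ and $\delta\in(0,1)$ there is $c>0$ with the following property. For all large $n$, some set of $n$ points in dimension $O(n)$, with a suitable radius $h$, has $2^{cn}$ modes of density at least $(1-\delta)\max F$, any two of which have $R\ge T$.

In the next two theorems the input contains integer data points and the integer $h^2$. The dimension is part of the input.

**Theorem 2.** For all fixed $1<T'<T$, it is PSPACE-hard to distinguish whether two given modes have $R\le T'$ or $R\ge T$. For every fixed rational $T>1$, deciding whether $R\ge T$ is PSPACE-complete.

**Theorem 3.** It is NP-hard to approximate $\max F$ within any constant factor.

## 3. WEIGHTED SUMS AND EXPANDERS

Fix $\kappa>0$. For a random variable $Z$ of finite variance define

$$\Psi(Z)=\sup_{s\ge0}\,\mathbb E\left(sZ-\frac{s^2}2-\kappa\right)_+=\sup_B\left[\frac{(\mathbb E Z1_B)_+^2}{2\Pr(B)}-\kappa\Pr(B)\right] \qquad (4)$$

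$$\|Z\|_*^2=\sup_{t>0}\,4t\,\mathbb E(|Z|-t)_+=\sup_B\frac{(\mathbb E|Z|1_B)^2}{\Pr(B)} \qquad (5)$$

Here $B$ ranges over events, and null events contribute zero. Both identities follow by writing $\mathbb E V_+=\sup_B\mathbb E V1_B$ and optimising over $s$ or $t$.

The quantity $\Psi$ will bound the density along a ray. The norm $\|\cdot\|_*$ is the weak $L^2$ norm, and it is at most $\|\cdot\|_2$. The right hand sides of Eqs (4) and (5) give

$$\Psi(Z)\le\Psi(Z')+\|Z-Z'\|_*\max\{\|Z\|_2,\|Z'\|_2\} \qquad (6)$$

Thus a perturbation has little effect if its weak norm is small, even when its variance is not. The construction exploits this property of the kernel.

Let $g$ be standard normal and put $\Phi(\sigma)=\Psi(\sigma g)$. The inequality $t_+\le\sigma^2e^{t/\sigma^2}$ yields $\Phi(\sigma)\le\sigma^2e^{-\kappa/\sigma^2}$. Being finite, even and convex, $\Phi$ is continuous, and nondecreasing for $\sigma\ge0$. Taking $s=\sqrt{2\kappa}\ge1$ in Eq. (4) gives $\Phi(1)\ge\Pr(g\ge s+1)=e^{-(1+o(1))\kappa}$. Hence

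$$\lim_{\kappa\to\infty}\Phi(\sigma)/\Phi(1)=0\quad\text{for each fixed }0\le\sigma<1 \qquad (7)$$

Let $J$ be a perfect square. The weights $\theta_1,\ldots,\theta_M$ consist of $4^i$ copies of $2^{-i}/\sqrt J$ for each $i=1,\ldots,J$, so that $\sum\theta_j^2=1$. For a symmetric random variable $U$ with independent copies $U_j$, write

$$Z_U=\sum_{j=1}^M\theta_jU_j,\qquad \rho=\frac1{MJ} \qquad (8)$$

**Lemma 1.** Let $U$ be symmetric with variance $\sigma^2$.

(a) If $\Pr(U\ne0)\le\rho$, then $\|Z_U\|_*\le5\sigma/\sqrt J$.

(b) For every $\eta>0$ there is $J_0(\kappa,\eta)$ such that $\Psi(Z_U)\le\Phi(\sigma)+\eta$ whenever $J\ge J_0$ and $\sigma\le1$.

Note that (b) requires no bound on the higher moments of $U$.

A *$\lambda$-expander* is a regular bipartite graph with sides of equal size, in which averaging over neighbours multiplies the variance of any function on one side by at most $\lambda^2$. For every $\lambda>0$ there is a degree for which such graphs of all large sizes can be constructed in polynomial time [24]. In the next lemma the two sides are called variables and blocks, and $b(e)$ is the block of the edge $e$.

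**Lemma 2.** Let $W\ge0$ be a function of mean 1 on the blocks of a $(\rho/3)$-expander. One can mark some edges and choose numbers $t_e\in[0,1]$, zero on the marked edges, so that:

(a) at each variable, at most a fraction $\rho$ of the edges are marked;

(b) at each variable, the average of $t_e^2W(b(e))$ is at most 1;

(c) the average over all edges of $1_{\{e\text{ unmarked}\}}(1-t_e)^2W(b(e))$ is at most $2\rho$.

Both lemmas are proved in the appendix.

## 4. CONSTRUCTION OF THE DATA SET

A *$(w,\Delta)$-formula* is a conjunction of $m$ clauses on $N$ Boolean variables. Each clause has $w$ literals, repetitions being allowed, and each variable fills between 1 and $\Delta$ literal positions. Thus $N\le wm\le\Delta N$. A *flip sequence* is a sequence of assignments in which consecutive ones differ in at most one variable.

**Theorem 4.** Fix $w$, $\Delta$ and $\gamma,\varepsilon\in(0,1/2)$. There are constants $C,C'>0$ such that, from any $(w,\Delta)$-formula with $N$ large, one can construct in polynomial time a set of $n=Cm$ points in dimension $O(n)$, and an integer $h^2=O(N^2)$. The coordinates are integers of magnitude $O(N)$. Each assignment $z$ determines, in polynomial time, an integer point $Y_z$. With $A=C'Nm$, the following hold.

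(a) $F\le(1+\varepsilon)A$ everywhere.

(b) If $z,z'$ are satisfying and differ in at most one variable, then $F\ge(1-\varepsilon)A$ on the segment from $Y_z$ to $Y_{z'}$.

(c) If $F>\varepsilon A$ at some point, then some assignment violates at most $\gamma m$ clauses.

(d) If $z,z'$ are satisfying and $F>\varepsilon A$ on a path from $Y_z$ to $Y_{z'}$, then $z,z'$ are joined by a flip sequence whose members each violate at most $\gamma m$ clauses.

The construction has five steps.

1. *Choose the constants.* They are fixed in the following order, and none depends on the formula.
   - Put $\beta=\gamma/(6\Delta^2w)$. Let $k$ be the degree of a family of expanders with $\lambda^2\le\beta\varepsilon/2$, and put $q=kw$.
   - By Eq. (7), choose an integer $\kappa$ for which $G_0=2^{-q}\Phi(1)$ satisfies $\Phi(\sqrt{1-\beta/q})\le\varepsilon G_0/8$. Put $\eta=\varepsilon G_0/16$.
   - Choose a rational $s_0>0$ with $\mathbb E(s_0g-s_0^2/2-\kappa)_+\ge(1-\varepsilon/4)\Phi(1)$.
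   - Choose a perfect square $J\ge J_0(\kappa,\eta)$ so large that $7\Delta/\sqrt J\le\eta$ and, when $U$ is a random sign,
   $$\mathbb E\left(s_0Z_U-s_0^2/2-\kappa\right)_+\ge(1-\varepsilon/2)\Phi(1) \qquad (9)$$
   This is possible by the central limit theorem, since $\max\theta_j\to0$ and $Z_U$ has variance 1.
   - Let $D$ be the degree of a family of $(\rho/3)$-expanders.

2. *Group the clauses into tests.* Use the expander of degree $k$ to join the $m$ clauses to $m$ *tests*. A test sees $k$ clauses, hence $q$ literal positions, whose variables are denoted by $c_1,\ldots,c_q$. A *pattern* $a\in\{0,1\}^q$ proposes the value $a_i$ for the variable in position $i$. It is *accepted* if each of the $k$ clauses then contains a true literal.

3. *Group the variables into blocks.* Use the expander of degree $D$ to join the $N$ variables to $N$ *blocks*. A word $\alpha\in\{0,1\}^D$ at a block $b$ gives a bit $\alpha_e$ to each edge $e$ at $b$. A vector $y\in R^{N2^D}$ has one coordinate $y_{b,\alpha}$ for each block and word. An assignment $z$ selects one word at each block, by giving each edge the value of its variable. Let $y_z$ be $s_0$ on the selected coordinates and zero elsewhere. Then $\|y_z\|^2=s_0^2N$.

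4. *Form a random linear function.* Choose a test and a pattern uniformly, and call the pair $\tau$. If the pattern is not accepted, put $\ell=0$. Otherwise define a random variable $U$ by choosing a uniform position $i$, a uniform edge $e$ at $c_i$ and independent random signs $\xi_\alpha$. Put
$$U=\sum_{\alpha:\ \alpha_e=a_i}\xi_\alpha\,y_{b(e),\alpha},\qquad \ell(y)=Z_U \qquad (10)$$
where the $M$ copies of $U$ are independent given $\tau$. We make these choices for rejected patterns too, so that all outcomes are equally likely. Their number is a constant multiple of $m$. Define
$$G(y)=\mathbb E\left(\ell(y)-\frac{\|y\|^2}{2N}-\kappa\right)_+ \qquad (11)$$

5. *Turn the outcomes into data points.* List every outcome $r$ times, with $r$ a constant chosen below. This gives $n=Cm$ linear functions, which we write as $\ell_i(y)=x_i^Ty/N$. Since $\sum\theta_j\le\sqrt M$, we have $\|x_i\|^2\le M2^DN^2$. Put
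$$H=2M2^DN^2,\qquad h^2=H-2\kappa N,\qquad X_i=(x_i,p_i),\qquad Y_z=(y_z,0)$$
Here $p_i$ is supported on four new coordinates reserved for the index $i$, and $\|p_i\|^2=H-\|x_i\|^2$.

All $x_i$ and $y_z$ become integer vectors after multiplication by one integer constant. By the four square theorem the $p_i$ can be chosen to become integer too, and they can be found by exhaustive search in polynomial time. This rescaling only changes $C'$, so we omit it from the analysis.

## 5. ANALYSIS OF THE DENSITY

In this section we prove Theorem 4. At a point $Y=(y,v)$,

$$h^2-\|Y-X_i\|^2=2N\left(\ell_i(y)-\frac{\|y\|^2}{2N}-\kappa\right)+\left(2p_i^Tv-\|v\|^2\right)$$

The sum of the last bracket over any nonempty set $S$ is at most $\|\sum_Sp_i\|^2/|S|\le H$, because the $p_i$ are orthogonal. Therefore

$$F(y,0)=2nN\,G(y),\qquad F(y,v)\le2nN\,G(y)+H \qquad (12)$$

Put $A=2nNG_0$. Since $n\ge rm\ge rN/w$, a constant $r$ ensures that $H\le\varepsilon A/4$.

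### Satisfying assignments

Let $z$ be satisfying. For every test, the pattern $a_i=z_{c_i}$ is accepted and has probability $2^{-q}$. For this pattern and $y=y_z$, the variable $U$ in Eq. (10) is $s_0$ times a random sign. By Eq. (9), $G(y_z)\ge(1-\varepsilon/2)G_0$.

Now let $z'$ differ from $z$ in one variable. On the segment from $y_z$ to $y_{z'}$, at most $D$ blocks change and $\|y\|^2\le s_0^2N$.

In each of the $M$ draws of step 4, the literal position is uniform among all $wm\ge N$ positions of the formula. Consequently

$$\Pr(\text{a given edge is drawn})\le\frac{\Delta}{ND} \qquad (13)$$

A changing block is thus drawn with probability at most $MD\Delta/N$. For all other outcomes, the term in Eq. (11) is at least its value at $y_z$. Every term at $y_z$ is at most $s_0\sqrt M$. Hence $G\ge G(y_z)-O(1/N)$ on the segment, which proves (b) for large $N$.

### An upper bound in every direction

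Let $\|y\|^2=N$. We bound $G(sy)$ for all $s\ge0$ at once. The function $W(b)=\sum_\alpha y_{b,\alpha}^2$ has mean 1, so Lemma 2 applies. For a variable $c$ and a bit $u$, define

$$\mu(c,u)=\frac1D\sum_{e\text{ at }c}\ \sum_{\alpha:\,\alpha_e=u}y_{b(e),\alpha}^2 \qquad (14)$$

Define $\mu'(c,u)$ in the same way, with the term of each edge multiplied by $t_e^2$. Then

$$\mu'\le\mu,\qquad\frac1N\sum_{c,u}\mu(c,u)=1,\qquad\mu'(c,0)+\mu'(c,1)\le1 \qquad (15)$$

the last relation being Lemma 2(b).

Fix an accepted $\tau$, and split $U$ according to the edge drawn:

$$U'=t_eU,\qquad U''=1_{\{e\text{ marked}\}}U,\qquad U'''=U-U'-U''$$

All three variables are symmetric, and $Z_U=Z_{U'}+Z_{U''}+Z_{U'''}$. Let $\sigma_\tau$, $\sigma_\tau'$ and $\sigma_\tau'''$ be the standard deviations of $U$, $U'$ and $U'''$. Those of $U'$ and $U''$ are at most $\sigma_\tau$, and

$$(\sigma'_\tau)^2=\frac1q\sum_{i=1}^q\mu'(c_i,a_i)\le1 \qquad (16)$$

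Lemma 1(b) applies to $U'$. By Lemma 2(a), Lemma 1(a) applies to $U''$. From Eq. (6) we obtain

$$\Psi(Z_U)\le\Phi(\sigma'_\tau)+\eta+\sigma_\tau\left(\frac{5\sigma_\tau}{\sqrt J}+\sigma'''_\tau\right) \qquad (17)$$

Set the standard deviations to zero for rejected $\tau$. Given the edge $e$, the second moment of $U$ is at most $W(b(e))$. Equation (13) and Lemma 2(c) therefore give

$$\mathbb E\sigma_\tau^2\le\Delta,\qquad\mathbb E(\sigma'''_\tau)^2\le2\rho\Delta\le2\Delta/J$$

By the Cauchy–Schwarz inequality, the last term of Eq. (17) has mean at most $7\Delta/\sqrt J\le\eta$. Thus

$$G(sy)\le\mathbb E\,\Phi(\sigma'_\tau)+2\eta \qquad (18)$$

Say that a test *passes* if it has an accepted pattern with $(\sigma'_\tau)^2>1-\beta/q$. By Eqs (15) and (16), such a pattern satisfies

$$\mu'(c_i,a_i)>1-\beta>1/2\quad\text{for every }i \qquad (19)$$

and is therefore unique. It has probability $2^{-q}$, and $\Phi(\sigma'_\tau)\le\Phi(1)$ for it. Every other pattern has $\Phi(\sigma'_\tau)\le\varepsilon G_0/8$.

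Let $p$ be the fraction of tests which pass. Equation (18) gives $G(sy)\le(p+\varepsilon/4)G_0$, and by Eq. (12),

$$F(sy,v)\le(p+\varepsilon/2)A\quad\text{for all }s\ge0\text{ and all }v \qquad (20)$$

Since $p\le1$, this proves (a).

### Recovering an assignment

Suppose that $F(sy,v)>\varepsilon A$, so that $p>\varepsilon/2$. Call a variable $c$ *decided* if $\mu'(c,u)>1-\beta$ for some bit $u$, and put $z_c=u$. Complete $z$ arbitrarily. Call a clause *bad* if it contains an undecided variable or is violated by $z$.

By Eq. (19), a passing test sees no bad clause. If the bad clauses have density $\beta_1>0$, Chebyshev's inequality in the expander of step 2 gives $p\le\lambda^2/\beta_1\le\beta\varepsilon/(2\beta_1)$. Hence $\beta_1\le\beta$. In particular $z$ violates at most $\beta m$ clauses, which proves (c).

There are at most $w\beta m\le\Delta\beta N$ undecided variables. Let $\mu_z(c,u)$ be 1 if $u=z_c$ and 0 otherwise. Both $\mu$ and $\mu_z$ have total mass $N$. Their pointwise minimum has mass at least $(1-\beta)(1-\Delta\beta)N\ge(1-2\Delta\beta)N$. It follows that

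$$\|\mu-\mu_z\|_1\le4\Delta\beta N \qquad (21)$$

Finally, consider a path as in (d). Its first component $y$ never vanishes, since $G(0)=0$ and $H\le\varepsilon A/4$. After normalising $y$, the vector $\mu$ of Eq. (14) varies continuously along the path. At the two ends it equals $\mu_z$ and $\mu_{z'}$, for the two given satisfying assignments.

Choose finitely many points along the path so that consecutive vectors $\mu$ are within $\ell^1$ distance $2\Delta\beta N$. Attach the given assignments to the ends, and a recovered assignment to every other point. By Eq. (21), consecutive assignments differ in at most $5\Delta\beta N$ variables. Flip these variables one at a time. Each assignment encountered violates at most

$$\beta m+5\Delta^2\beta N\le6\Delta^2w\beta m=\gamma m$$

clauses. This proves (d), and completes the proof of Theorem 4. ∎

## 6. NUMBER OF CLUSTERS AND COMPLEXITY

*Proof of Theorem 1:* We use expander codes [20]. There are constants $w$ and $\nu>0$ such that, for all large $N$ in an arithmetic progression, some system of at most $N/2$ homogeneous parity checks on $N$ bits has the following properties. Each check involves at most $w$ bits, each bit is in at most $w$ checks, and every word of weight $j\le\nu N$ violates at least $j$ checks.

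Write each check as at most $2^w$ clauses. This gives a $(w,\Delta)$-formula with constant $\Delta$, with $m\le2^wN$, and with at least $2^{N/2}$ satisfying assignments. Any two of these differ in more than $\nu N$ places. A flip sequence between them passes at distance $\lfloor\nu N\rfloor$ from the first. There it violates more than $\gamma m$ clauses, for $\gamma=\nu2^{-w-1}$ and large $N$.

Apply Theorem 4. By (b) and (d), the points $Y_z$ of the satisfying assignments lie in distinct components of $\{F>\varepsilon A\}$. Each component is bounded, and $F=\varepsilon A$ on its boundary. Each of these components therefore contains a mode of height at least $(1-\varepsilon)A$, and any two such modes have $R\ge(1-\varepsilon)/\varepsilon$. In view of (a), a small $\varepsilon$ gives the required ratio and height.

The number of data points is $\Theta(N)$. Intermediate values of $n$ are obtained by adding distant isolated points, whose peaks have height $h^2<\varepsilon A$. ∎

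*Proof of Theorem 2:* The following result combines the theorem of Hirahara and Ohsaka [14], obtained independently by Karthik and Manurangsi [15], with a reduction of Ohsaka [16]. There are constants $\Delta$ and $\gamma>0$ such that, given a $(3,\Delta)$-formula and two satisfying assignments $z,z'$, it is PSPACE-hard to distinguish two cases:

- some flip sequence from $z$ to $z'$ consists of satisfying assignments;
- every such flip sequence contains an assignment violating more than $\gamma m$ clauses.

Formulas of bounded size are solved directly. To the others we apply Theorem 4.

To obtain modes, run the modified mean shift procedure of [6] from $Y_z$ and $Y_{z'}$. At a point $Y$ with window $S$, move to $\bar X_S$. If $\bar X_S=Y$ and some data point is at distance exactly $h$, first add that point to $S$.

In both cases $P_S(Y)=F(Y)$. By Eq. (2), $F\ge F(Y)$ along the step, and $F$ gains at least the squared length of the step; this is the ascent inequality of [3]. Since the data and the starting point are integer, a nonzero step has length at least $n^{-2}$. As $F\le nh^2$, the procedure stops in polynomial time. Near the final point $F=P_S$, so this point is a mode.

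Let $Y,Y'$ be the two modes obtained. They are joined to $Y_z,Y_{z'}$ by paths on which $F\ge(1-\varepsilon)A$. In the first case, (a) and (b) give $R\le(1+\varepsilon)/(1-\varepsilon)$. In the second case, (d) gives $R\ge(1-\varepsilon)/\varepsilon$. Taking $\varepsilon$ small proves the hardness.

For membership in PSPACE, put $t=\min\{F(Y),F(Y')\}/T$. Then $R<T$ exactly when $Y$ and $Y'$ are joined by a chain of intersecting balls $B_S$. A ball is specified by $n$ bits, and intersection can be tested in polynomial time. The chain can be guessed one ball at a time, so Savitch's theorem applies. ∎

*Proof of Theorem 3:* For some $\Delta$ and $\gamma>0$, it is NP-hard to distinguish satisfiable $(3,\Delta)$-formulas from those in which every assignment violates more than $\gamma m$ clauses [17,18]. By (b) and (c) of Theorem 4, $\max F\ge(1-\varepsilon)A$ in the first case and $\max F\le\varepsilon A$ in the second. The constant $\varepsilon$ is arbitrary. ∎

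## 7. VARYING THE WINDOW RADIUS

A second criterion suggested in [3] is that the decomposition should persist over a range of radii. A tolerance in the radius, unlike a tolerance in the depth, does make the problem polynomial. The proof uses Maurey's sampling argument [25]. A similar relaxation was used for densest balls in [12].

Given $\varepsilon>0$, a level $t>0$ and two points $Y,Y'$ at which $F_h>t$, put $h'=(1+\varepsilon)h$ and $k=\lceil\varepsilon^{-2}\rceil$.

1. *Form the candidates.* Take $Y$, $Y'$ and all averages of $k$ data points, repetitions being allowed.

2. *Apply the straight line test.* Join two candidates if $F_{h'}>t$ on the whole segment between them.

**Theorem 5.** If $Y,Y'$ are connected in $\{F_h>t\}$, they are connected in this graph. If they are connected in the graph, they are connected in $\{F_{h'}>t\}$. At most $n^k$ components of $\{F_{h'}>t\}$ meet $\{F_h>t\}$. For rational input and fixed rational $\varepsilon$, the graph is computed in polynomial time in any dimension.

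*Proof:* For $0\le u<h$ we have $(h+\varepsilon h)^2-(u+\varepsilon h)^2\ge h^2-u^2$. Hence every point within $\varepsilon h$ of a point of $\{F_h>t\}$ lies in $\{F_{h'}>t\}$.

If $B_S$ is nonempty, the points of $S$ have mean squared distance less than $h^2$ from $\bar X_S$. The average of $k$ independent draws from $S$ then has mean squared distance less than $h^2/k$. Some candidate is therefore within $\varepsilon h$ of $\bar X_S$. It lies in the same component of $\{F_{h'}>t\}$ as $B_S$, which proves the bound $n^k$.

If $Y,Y'$ are connected in $\{F_h>t\}$, they are joined by a chain of intersecting balls $B_S$. The polygon from $Y$ through the centres to $Y'$ stays in these balls. Replacing each centre by a nearby candidate moves every point of the polygon by at most $\varepsilon h$, and so gives a path in the graph. The second assertion is immediate.

On a segment, $F_{h'}$ is concave between at most $2n$ breakpoints, which are roots of quadratic equations. It suffices to evaluate it at these points and at the two ends. ∎

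## 8. DISCUSSION

For the Epanechnikov kernel, the largest number of clusters which survive a fixed peak-valley threshold is $2^{\Theta(n)}$. Raising the threshold can change only the constant in the exponent. Unless P = PSPACE, no polynomial time rule for choosing paths measures the valleys within a constant factor.

A fixed threshold on the window population does not help either. In the construction $h^2\le\varepsilon A/4$, so the windows of all the modes used contain at least $2/\varepsilon$ points.

Since the gap in Theorem 4 is arbitrary, it survives a bounded distortion of the kernel. The exponential number of modes with pairwise ratio at least $T$, and Theorem 3, therefore hold for every continuous kernel lying between two fixed positive multiples of $(1-\|x\|^2)_+$. An example is the triangular kernel.

These are worst case results, and the constant $c$ obtained in Theorem 1 is extremely small. A dimension proportional to $n$ is necessary there, because balls in $R^d$ cut out at most $\sum_{i\le d+1}\binom ni$ windows.

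Moreover, the points $Y_z$ lie within $O(h/\sqrt n)$ of each other. The rule in [3] which merges centres closer than $h$ would treat such points as one cluster, however deep the valleys between them. Theorem 5 shows that limiting the resolution to a fixed fraction of $h$ is enough for a polynomial guarantee, while Theorems 1 and 2 show that the depth of the valleys alone is not.

## References

1. Fukunaga K, Hostetler LD. The estimation of the gradient of a density function, with applications in pattern recognition. IEEE Trans Info Theory 1975;21:32–40
2. Cheng Y. Mean shift, mode seeking, and clustering. IEEE Trans Pattern Anal Machine Intell 1995;17:790–799
3. Comaniciu D, Meer P. Distribution free decomposition of multivariate data. Pattern Analysis & Applications 1999;2:22–30
4. Hartigan JA. Clustering Algorithms, Wiley, 1975
5. Chazal F, Guibas LJ, Oudot SY, Skraba P. Persistence-based clustering in Riemannian manifolds. J ACM 2013;60(6)
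6. Huang K, Fu X, Sidiropoulos ND. On convergence of Epanechnikov mean shift. Proc AAAI, 2018
7. Edelsbrunner H, Fasy BT, Rote G. Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. Discrete Comput Geom 2013;49:797–822
8. Améndola C, Engström A, Haase C. Maximum number of modes of Gaussian mixtures. arXiv:1702.05066
9. Nguyen HD. Bounds on the number of modes of a Gaussian mixture density. arXiv:2605.15531
10. Lee JCH, Li J, Musco C, Phillips JM, Tai WM. Finding the mode of a kernel density estimate. arXiv:1912.07673
11. Luo X, Musco C, Widdershoven C. Dimensionality reduction for general KDE mode finding. Proc ICML, 2023
12. Ben-David S, Eiron N, Simon HU. The computational complexity of densest region detection. J Comput System Sci 2002;64:22–47
13. Majumdar A. How hard is continuous clustering? Lower bounds from the existential theory of the reals. arXiv:2604.26972
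14. Hirahara S, Ohsaka N. Probabilistically checkable reconfiguration proofs and inapproximability of reconfiguration problems. Proc STOC, 2024
15. Karthik CS, Manurangsi P. On inapproximability of reconfiguration problems: PSPACE-hardness and some tight NP-hardness results. arXiv:2312.17140
16. Ohsaka N. Gap preserving reductions between reconfiguration problems. Proc STACS, 2023
17. Arora S, Lund C, Motwani R, Sudan M, Szegedy M. Proof verification and the hardness of approximation problems. J ACM 1998;45:501–555
18. Feige U. A threshold of ln n for approximating set cover. J ACM 1998;45:634–652
19. Alon N, Bruck J, Naor J, Naor M, Roth RM. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. IEEE Trans Info Theory 1992;38:509–516
20. Sipser M, Spielman DA. Expander codes. IEEE Trans Info Theory 1996;42:1710–1722
21. Bilu Y, Linial N. Lifts, discrepancy and nearly optimal spectral gap. Combinatorica 2006;26:495–519
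22. Briët J, Regev O, Saket R. Tight hardness of the non-commutative Grothendieck problem. Proc FOCS, 2015
23. Carlsson E, Carlsson J. Alpha shapes in kernel density estimation. arXiv:2303.12213
24. Alon N. Explicit expanders of every degree and size. Combinatorica 2021;41:447–463
25. Pisier G. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981

## APPENDIX

*Proof of Lemma 1:* Put $\psi(t)=\min\{|t|,|t|^3\}$. For $u\ne0$ let $u_i=2^{-i}|u|/\sqrt J$. Summing two geometric series gives

$$\sum_j\psi(\theta_ju)=\frac{u^2}J\sum_{i=1}^J\min\{u_i,u_i^{-1}\}\le\frac{4u^2}J \qquad \text{(A1)}$$

Also $\sum_j\theta_j^3\le J^{-3/2}$.

(a) Let $B$ be the event that at least two of the $U_j$ are nonzero. It is unaffected by changing their signs, so the cross terms vanish and

$$\mathbb E Z_U^21_B=\sum_j\theta_j^2\,\mathbb E U_j^21_B\le M\rho\sigma^2=\sigma^2/J$$

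Outside $B$ the sum has at most one nonzero term. Since $(|x|-1)_+\le\psi(x)$, Eq. (A1) gives, for every $t>0$,

$$4t\,\mathbb E\left(|Z_U|1_{B^c}-t\right)_+\le4t^2\sum_j\mathbb E\,\psi(\theta_jU/t)\le16\sigma^2/J$$

The two parts of $Z_U$ thus have weak norms at most $\sigma/\sqrt J$ and $4\sigma/\sqrt J$, which proves (a).

(b) We bound the expectation in Eq. (4) uniformly in $s$. For $s\le\eta$ it is at most $s\,\mathbb E|Z_U|\le\eta$, so assume that $s>\eta$.

By uniform continuity, choose $\delta\in(0,1/4)$ such that $\Phi(\sigma/\sqrt{1-2\delta})\le\Phi(\sigma)+\eta/2$ for all $\sigma\in[0,1]$. Let $\zeta$ have a fixed smooth symmetric density supported in $[-1,1]$, and put

$$\varphi(x)=\mathbb E\left(x+\delta\zeta-\frac12-\frac\kappa{s^2}\right)_+$$

This function is convex and 1-Lipschitz, and $|\varphi'''|\le K$ for a constant $K\ge1$ depending only on $\delta$. By Jensen's inequality,

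$$\mathbb E\left(sZ_U-s^2/2-\kappa\right)_+\le s^2\,\mathbb E\varphi(Z_U/s) \qquad \text{(A2)}$$

We use Lindeberg's replacement method, in one direction only. For all $x$ and $t$,

$$\frac{\varphi(x+t)+\varphi(x-t)}2\le\varphi(x)+\frac{t^2}2\varphi''(x)+K\psi(t) \qquad \text{(A3)}$$

For $|t|\le1$ this is Taylor's formula. For $|t|>1$ it follows from the Lipschitz bound and $\varphi''\ge0$. On the other hand, Taylor's formula gives, for $u\ge0$,

$$\mathbb E\varphi(x+ug)\ge\varphi(x)+\frac{u^2}2\varphi''(x)-Ku^3 \qquad \text{(A4)}$$

Replace the symmetric terms $\theta_jU_j/s$, one at a time, by independent normal variables of the same variance. Condition on the other terms and compare Eqs (A3) and (A4). The second order terms cancel, and by Eq. (A1),

$$s^2\,\mathbb E\varphi(Z_U/s)\le s^2\,\mathbb E\varphi(\sigma g/s)+K\left(\frac4J+\frac1{\eta J^{3/2}}\right) \qquad \text{(A5)}$$

Since $\zeta\le1$, the first term on the right is at most

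$$\mathbb E\left(s\sigma g-(1-2\delta)s^2/2-\kappa\right)_+\le\Phi\left(\sigma/\sqrt{1-2\delta}\right)\le\Phi(\sigma)+\eta/2$$

The second term is at most $\eta/2$ for large $J$, independently of $s$ and $U$. Together with Eq. (A2), this proves (b). ∎

*Proof of Lemma 2:* Let a set on one side have density $u\le\rho/2$. By Chebyshev's inequality, the vertices on the other side which send more than a fraction $\rho$ of their edges into it have density at most

$$\frac{(\rho/3)^2u}{(\rho/2)^2}=\frac49u \qquad \text{(A6)}$$

Let $E_0$ be the set of blocks with $W>2/\rho$. Its density is at most $\rho/2$. For $i\ge0$, let $C_i$ be the set of variables sending more than a fraction $\rho$ of their edges into $E_i$. Let $E_{i+1}$ be the set of blocks of $E_i$ sending more than a fraction $\rho$ of their edges into $C_i$. Both sequences decrease, and by Eq. (A6) they are eventually empty.

Mark an edge between $c$ and $b$ when $b\in E_i\setminus E_{i+1}$ and $c\notin C_i$ for some $i$. For a variable $c$, let $j$ be the first index with $c\notin C_j$. All marked edges at $c$ lead into $E_j$, so they form at most a fraction $\rho$ of its edges. This proves (a).

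Let $L(c)$ be the average of $W1_{E_0^c}$ over the neighbours of $c$. For an edge $e$ at $c$, put $t_e=0$ if $b(e)\in E_0$, and $t_e=1/\max\{1,\sqrt{L(c)}\}$ otherwise. Then (b) holds.

At each block of $E_0$, at most a fraction $\rho$ of the edges are unmarked. These blocks therefore contribute at most $\rho$ to the average in (c). Since $\mathbb EL\le1$, the other blocks contribute

$$\mathbb E\left(\sqrt L-1\right)_+^2\le\operatorname{Var}L\le\frac{\rho^2}9\,\mathbb E\,W^21_{E_0^c}\le\frac{2\rho}9$$

The total is less than $2\rho$, which proves (c). ∎
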